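# A Randomized Explicit Midpoint Method of Optimal Order 3/2 for Nonexpansive Mappings in Hadamard Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S_t$ be the semigroup generated by a nonexpansive self-mapping $T$ of a closed convex subset of a Hadamard space. We give an explicit midpoint method with step size $h\le 1/4$ and a randomly placed midpoint for which
$$\mathbb E\,\sup_{n\ge0} d(x_n,S_{nh}x_0)\le 10\,h^{3/2}\,d(x_0,Tx_0).$$
No smoothness, lower curvature bound, fixed point or finite time horizon is required. With a fixed midpoint the order is one. Both orders are optimal in the worst case, among randomized and deterministic algorithms respectively, for a given number of evaluations of $T$. When $T$ has a fixed point, we also treat a viscosity version and prove an equivalence theorem. Under stated parameter conditions, the Mann, Ishikawa and midpoint iterations converge strongly from all starting indices and points if and only if all trajectories of $S_t$ converge strongly.

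*2020 Mathematics Subject Classification.* 47H20, 47J26, 65J08, 65L70, 53C23.

*Keywords.* explicit midpoint rule, nonexpansive mapping, Hadamard space, nonlinear semigroup, viscosity approximation method.

## 1. Introduction

Let $C$ be a closed convex subset of a Hilbert space and let $T:C\to C$ be nonexpansive. Many fixed point algorithms are discretizations of the initial value problem
$$y'(t)=Ty(t)-y(t),\qquad y(0)=x_0, \tag{1}$$
whose solution we denote by $S_tx_0$. Euler's method is the Mann iteration $x_{n+1}=(1-h)x_n+hTx_n$. It satisfies the Chernoff-type estimate
$$\|x_n-S_{nh}x_0\|\le h\sqrt n\,\|x_0-Tx_0\|; \tag{2}$$
see [22]. For smooth equations, midpoint rules are more accurate than Euler's method. This led Alghamdi et al. [1] to study
$$x_{n+1}=(1-\lambda_n)x_n+\lambda_nT\Big(\frac{x_n+x_{n+1}}2\Big), \tag{3}$$
for which they proved weak convergence. Xu et al. [24] added a viscosity term to obtain strong convergence, and Marino et al. [13] proposed an explicit variant.

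In 2020, Preechasilp [17] considered the explicit variant in Hadamard spaces. His scheme can be written as
$$x_{n+1}=\alpha_nf(x_n)\oplus(1-\alpha_n)T\big((1-s_n)x_n\oplus s_nTx_n\big), \tag{4}$$
where $f$ is a contraction. These papers take the accuracy of the midpoint rule as their motivation, but their theorems concern only convergence to a fixed point.

The semigroup $S_t$ also exists in every Hadamard space [21, 2], so accuracy has a precise meaning there. The usual Taylor expansion is unavailable, since $T$ need not be differentiable and the space may branch or have unbounded curvature.

**Question 1.1.** *Can a midpoint method approximate $S_t$ with order greater than one for every nonexpansive mapping in every Hadamard space? Can it converge strongly for more mappings than the Mann iteration does?*

Write $x\oplus_t y=(1-t)x\oplus ty$. We study the scheme
$$
\begin{aligned}
p_n&=x_n\oplus_{\sigma_n/(1-\sigma_n)}Tx_n,\\
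x_{n+1}&=x_n\oplus_{h(1-\sigma_n)}Tp_n,\qquad n\ge0,
\end{aligned}\tag{5}
$$
where $0<h\le1/4$. It has the inner step of (4), and its outer step carries a step size. In a Hilbert space, the choice $\sigma_n=h/2$ makes (5) a two-stage Runge–Kutta method for (1) that satisfies the classical second-order conditions and uses only convex combinations.

Our main result, Theorem 3.1, answers the first question affirmatively. If the $\sigma_n$ are independent and uniform on $[2h^2,h-2h^2]$, then (5) has order $3/2$ on the whole half-line $t\ge0$, with an absolute constant. For $\sigma_n=h/2$ we obtain (2) with $\sqrt6$ in place of $\sqrt n$. Theorem 3.4 shows that neither order can be improved.

Randomized Runge–Kutta methods go back to Stengle [20]. Order $3/2$ for Lipschitz equations in $\mathbb R^d$ on bounded time intervals is known, and is optimal there; see [10, 7, 12]. The idea of a random intermediate stage comes from this work. Its proofs use linear structure and Gronwall's inequality. To our knowledge, no method of order greater than one was known for $S_t$ in general Hadamard spaces, and the time-uniform bound of order $3/2$ is new even in Hilbert spaces.

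The second question has a negative answer in the sense of Theorem 4.3. For mappings with a fixed point, and under the parameter conditions of Example 4.1, strong convergence from all starting indices and points does not depend on the method. The Hilbert space equivalence results for semigroups and their discretizations that we know assume square-summable steps [14, 6] or a subdifferential operator [9]; see the survey [15]. Rhoades and Şoltuz [18] compared the Mann and Ishikawa iterations for particular classes of mappings. Theorem 4.3 covers every nonexpansive mapping with a fixed point and allows constant steps.

Section 2 collects the inequalities we need. Section 3 proves the error estimates and their optimality. Section 4 contains the equivalence theorem, the viscosity method and an application to equilibrium problems.

## 2. Preliminaries

Throughout, $C$ is a nonempty closed convex subset of a Hadamard space $(X,d)$ and $T:C\to C$ is nonexpansive. We write $F(T)$ for its fixed point set and
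$$\varrho(x)=d(x,Tx)$$
for the residual. The function $\varrho$ is $2$-Lipschitz.

**Lemma 2.1** (see [5]). *For $x,y,a,b\in X$ and $s,t\in[0,1]$,*
$$d^2(x\oplus_ty,a)\le(1-t)d^2(x,a)+td^2(y,a)-t(1-t)d^2(x,y), \tag{6}$$
$$d^2(x\oplus_sa,x\oplus_tb)\le s(s-t)d^2(x,a)+t(t-s)d^2(x,b)+st\,d^2(a,b), \tag{7}$$
*and $d(x\oplus_ty,a\oplus_tb)\le(1-t)d(x,a)+td(y,b)$.*

Inequality (7) follows by applying (6) twice.

The quasilinearization of Berg and Nikolaev [4] is
$$\langle\overrightarrow{xa},\overrightarrow{yb}\rangle=\tfrac12\big(d^2(x,b)+d^2(a,y)-d^2(x,y)-d^2(a,b)\big). \tag{8}$$
It is symmetric, and additive under concatenation of segments in each argument. In Hadamard spaces it satisfies the Cauchy–Schwarz inequality
$$|\langle\overrightarrow{xa},\overrightarrow{yb}\rangle|\le d(x,a)\,d(y,b).$$

For $\tau>0$, the resolvent $R_\tau x$ is the unique $z\in C$ with $z=x\oplus_{\tau/(1+\tau)}Tz$.

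**Theorem 2.2** ([21]; [2, Section 1 and Theorem 1.4]). *The limit $S_tx=\lim_nR_{t/n}^nx$ exists uniformly for $t$ in bounded intervals and defines a strongly continuous semigroup of nonexpansive mappings of $C$. If $F(T)\ne\emptyset$, then $R_\tau x\to P_{F(T)}x$ as $\tau\to\infty$.*

**Lemma 2.3.** *Let $y\in C$, and put $y_r=S_ry$, $z_r=Ty_r$ and $u_r=\varrho(y_r)$. Then $u_r$ is nonincreasing, and for $0\le r\le t$ and $a\in C$,*
$$d(y_r,y_t)\le\int_r^tu_\xi\,d\xi, \tag{9}$$
$$d^2(y_t,a)-d^2(y_r,a)\le\int_r^t\big(d^2(z_\xi,a)-d^2(y_\xi,a)-u_\xi^2\big)\,d\xi. \tag{10}$$

*Proof.* Let $z=R_\tau x$. Then $d(x,z)=\tau\varrho(z)$ and
$$(1+\tau)\varrho(z)=d(x,Tz)\le\varrho(x)+\tau\varrho(z),$$
so $\varrho(z)\le\varrho(x)$. Moreover, (6) gives
$$d^2(z,a)-d^2(x,a)\le\tau\big(d^2(Tz,a)-d^2(z,a)-\varrho(z)^2\big).$$
Iterate these relations $n$ times with $\tau=t/n$, starting from $y$. By Theorem 2.2, $R_{t/n}^{\lceil n\xi/t\rceil}y\to y_\xi$ for $0<\xi\le t$. Dominated convergence gives the assertions for $r=0$, and the semigroup property gives the general case. ∎

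**Lemma 2.4** ([23]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-t_n)a_n+t_nb_n$, where $t_n\in(0,1)$, $\sum t_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

## 3. Main Results

Fix $0<h\le1/4$ and $0\le\kappa\le1-4h$. For $r\in[0,h]$ put
$$\sigma_r=\frac h2+\kappa\Big(r-\frac h2\Big),\qquad s_r=\frac{\sigma_r}{1-\sigma_r},\qquad\lambda_r=h(1-\sigma_r),$$
and define
$$U_rx=x\oplus_{\lambda_r}T(x\oplus_{s_r}Tx).$$
We have $2h^2\le\sigma_r\le h(1-2h)\le h(1-\sigma_r)^2$. Hence
$$\sigma_r\le s_r\le\lambda_r\le h,\qquad\lambda_r(1+s_r)=h,\qquad s_r-\sigma_r=\sigma_rs_r\le h^2. \tag{11}$$

Let $r_0,r_1,\dots$ be independent and uniform on $[0,h]$, and set
$$x_{n+1}=U_{r_n}x_n,\qquad x_0\in C. \tag{12}$$
This is scheme (5). The value $\kappa=0$ gives the fixed midpoint, and $\kappa=1-4h$ gives the random midpoint of Section 1.

**Theorem 3.1.** *Let $C$ be a closed convex subset of a Hadamard space, let $T:C\to C$ be nonexpansive, and let $0<h\le1/4$ and $0\le\kappa\le1-4h$. Generate $\{x_n\}$ by (12), and put*
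$$e_n=d(x_n,S_{nh}x_0),\qquad Z_0=6(1-\kappa)h^2\varrho(x_0)^2.$$
*Then*
$$\sup_n\mathbb E\,e_n^2\le Z_0,\qquad\mathbb P\big(\sup_ne_n\ge\eta\big)\le Z_0/\eta^2\quad(\eta>0).$$
*In particular:*

(i) *if $\kappa=1-4h$, then $\mathbb E\sup_ne_n\le10\,h^{3/2}d(x_0,Tx_0)$;*

(ii) *if $\kappa=0$, then $\sup_ne_n\le\sqrt6\,h\,d(x_0,Tx_0)$.*

The proof bounds the expected increase of the squared error in one step by the decrease of the two residuals in that step. Since a residual can decrease by at most its initial value, no dependence on time remains.

For $x\in C$ we use the notation
$$v=\varrho(x),\quad w=Tx,\quad p_r=x\oplus_{s_r}w,\quad w_r=Tp_r,\quad m_r=d(x,w_r),\quad\varepsilon_r=(1+s_r)v-m_r.$$

**Lemma 3.2.** *The function $\varepsilon_r$ is nondecreasing, $0\le\varepsilon_r\le2hv$, and*
$$\varrho(U_rx)\le v-\tfrac34\varepsilon_r.$$

*Proof.* Nonexpansiveness gives $d(w,w_r)\le s_rv$ and $d(w_r,w_t)\le(s_t-s_r)v$ for $r\le t$. The first two assertions follow from the triangle inequality.

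Drop the index $r$ from $s$, $\lambda$, $m$ and $\varepsilon$. By (7), together with $s\le\lambda$ and $m\le(1+s)v$,
$$d^2(p_r,U_rx)\le\big[s(s-\lambda)+\lambda(\lambda-s)(1+s)^2+\lambda s^3\big]v^2=(h-s)^2v^2.$$
Therefore
$$\varrho(U_rx)\le d(U_rx,w_r)+d(p_r,U_rx)\le(1-\lambda)m+(h-s)v=v-(1-\lambda)\varepsilon.$$
Finally, $1-\lambda\ge3/4$. ∎

**Proposition 3.3.** *Let $x,y\in C$ and $M\ge\max\{\varrho(x),\varrho(y)\}$. Then*
$$\frac1h\int_0^hd^2(U_rx,S_hy)\,dr\le d^2(x,y)+3(1-\kappa)h^2M\Big[\varrho(x)-\frac1h\int_0^h\varrho(U_rx)\,dr+\varrho(y)-\varrho(S_hy)\Big].$$

*Proof.* Use $y_r,z_r,u_r$ from Lemma 2.3, and put
$$\ell_r=\int_0^ru_t\,dt,\qquad n_r=u_r+\ell_r,\qquad\Delta=u_0-u_h,\qquad\bar\varepsilon=\frac1h\int_0^h\varepsilon_r\,dr.$$
By (9), $d(y,z_r)\le n_r$ and $d(z_r,z_t)\le\ell_t-\ell_r$ for $r\le t$. Also $0\le\Delta\le2hM$, because $\varrho$ is $2$-Lipschitz. Since $(e^t\ell_t)'=e^tn_t$,
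$$\int_0^re^{t-r}n_t\,dt=\ell_r. \tag{13}$$

Let
$$\mathcal E=\frac1h\int_0^hd^2(U_rx,y_h)\,dr-d^2(x,y).$$
By Lemma 3.2, it suffices to prove
$$\mathcal E\le\tfrac94(1-\kappa)h^2M(\Delta+\bar\varepsilon). \tag{14}$$

**Step 1. Reduction to quasilinearizations.** For $a\in C$ define
$$\Phi_r(a)=e^{-r}d^2(y,a)+\int_0^re^{t-r}\big(d^2(z_t,a)-u_t^2\big)\,dt.$$
The function $r\mapsto d^2(y_r,a)$ is locally Lipschitz. Integrating the differential form of (10) gives $d^2(y_r,a)\le\Phi_r(a)$. The weights in $\Phi_r$ have total mass one, so (6) gives
$$\Phi_r(x\oplus_ta)\le\Phi_r(x)+t\big(\Phi_r(a)-\Phi_r(x)\big)-t(1-t)d^2(x,a). \tag{15}$$

Put
$$A(a)=d^2(y,a)-d^2(y,x),\qquad B(a,r)=\langle\overrightarrow{xa},\overrightarrow{yz_r}\rangle,\qquad\bar B(a,r)=\int_0^re^{t-r}B(a,t)\,dt,$$
and $G_r=d^2(z_r,x)-\Phi_r(x)$. By (8),
$$d^2(z_r,a)-d^2(z_r,x)=A(a)-2B(a,r),\qquad\Phi_r(a)-\Phi_r(x)=A(a)-2\bar B(a,r).$$
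Differentiating $\Phi_r(x)$ in $r$ shows that
$$\Phi_h(x)=d^2(x,y)+\int_0^h(G_r-u_r^2)\,dr. \tag{16}$$

For every $p\in C$ we have $d^2(z_r,Tp)\le d^2(y_r,p)\le\Phi_r(p)$. Taking $p=x$ gives
$$A(w)\le2B(w,r)-G_r.$$
Taking $p=p_r$ and using (15) gives
$$A(w_r)\le2B(w_r,r)-G_r+s_r\big(A(w)-2\bar B(w,r)\big)-s_r(1-s_r)v^2.$$
Insert the first inequality into the second and multiply by $1-\sigma_r=1/(1+s_r)$:
$$(1-\sigma_r)A(w_r)\le2(1-\sigma_r)B(w_r,r)-G_r+2\sigma_r\big(B(w,r)-\bar B(w,r)\big)-\sigma_r(1-s_r)v^2. \tag{17}$$

By (15) again,
$$d^2(U_rx,y_h)\le\Phi_h(x)+\lambda_r\big(A(w_r)-2\bar B(w_r,h)\big)-\lambda_r(1-\lambda_r)m_r^2.$$
Average over $r$ and use (16), (17) and $\lambda_r/h=1-\sigma_r$. The terms $G_r$ cancel, leaving
$$
\begin{aligned}
\mathcal E\le\int_0^h\Big\{&2(1-\sigma_r)\big[B(w_r,r)-\bar B(w_r,h)\big]+2\sigma_r\big[B(w,r)-\bar B(w,r)\big]\\
&-u_r^2-\sigma_r(1-s_r)v^2-(1-\sigma_r)(1-\lambda_r)m_r^2\Big\}\,dr.
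\end{aligned}\tag{18}
$$

**Step 2. Reduction to lengths.** We have $B(w,r)\le vn_r$. For $t\le r$,
$$B(w,r)-B(w,t)=\langle\overrightarrow{xw},\overrightarrow{z_tz_r}\rangle\le v(\ell_r-\ell_t)\le v(n_r-n_t+\Delta).$$
Together with (13), this gives
$$
\begin{aligned}
B(w,r)-\bar B(w,r)&=e^{-r}B(w,r)+\int_0^re^{t-r}\big(B(w,r)-B(w,t)\big)\,dt\\
&\le vu_r+hM\Delta.
\end{aligned}\tag{19}
$$

For the other bracket in (18), consider the Cauchy–Schwarz defect
$$Q(r,t)=m_rn_t-B(w_r,t)\ge0.$$
By (13),
$$B(w_r,r)-\bar B(w_r,h)=m_r(n_r-\ell_h)-Q(r,r)+\int_0^he^{t-h}Q(r,t)\,dt.$$
We now control the off-diagonal defects by the diagonal ones. For $r\le t$, additivity gives
$$Q(r,t)+Q(t,r)-Q(r,r)-Q(t,t)=\langle\overrightarrow{w_rw_t},\overrightarrow{z_rz_t}\rangle-(m_t-m_r)(n_t-n_r).$$

Let $a=(s_t-s_r)v$ and $b=\ell_t-\ell_r$, which both lie in $[0,hM]$. The first term on the right is at most $ab$. The factors in the second term are
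$$m_t-m_r=a-(\varepsilon_t-\varepsilon_r),\qquad n_t-n_r=b-(u_r-u_t),$$
and both subtracted quantities are nonnegative. Hence the right side is at most
$$a(u_r-u_t)+b(\varepsilon_t-\varepsilon_r)\le hM(\Delta+\varepsilon_r+\varepsilon_t).$$
This bound is symmetric in $r$ and $t$. Integrating over $[0,h]^2$ gives
$$2\iint Q(r,t)\,dt\,dr\le2h\int_0^hQ(r,r)\,dr+h^3M(\Delta+2\bar\varepsilon).$$

Since $Q\ge0$ and $0\le\sigma_r\le h$, the total contribution of $Q$ to (18) is at most
$$-2(1-h)\int_0^hQ(r,r)\,dr+2\iint Q(r,t)\,dt\,dr\le h^3M(\Delta+2\bar\varepsilon).$$
Combine this with (19) and $\int_0^h2\sigma_r\,dr=h^2$. We obtain
$$\mathcal E\le\int_0^hI_r\,dr+2h^3M(\Delta+\bar\varepsilon), \tag{20}$$
where, suppressing the index $r$,
$$I=2(1-\sigma)m(n-\ell_h)+2\sigma vu-u^2-\sigma(1-s)v^2-(1-\sigma)(1-\lambda)m^2.$$

**Step 3. The scalar estimate.** Put
$$\mu=(1-\sigma)m,\qquad\gamma=\mu-u,\qquad L=\ell_h-\ell_r.$$
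Then $v-\mu=(1-\sigma)\varepsilon\in[0,\varepsilon]$ and $n-\ell_h=u-L$. By (11),
$$\sigma(1-s)=2\sigma-s,\qquad(1-\sigma)(1-\lambda)m^2=(1+s-h)\mu^2.$$
Thus
$$I=-\gamma^2+h\mu^2-2\mu L-2\sigma v\gamma-2\sigma v(v-\mu)+s(v^2-\mu^2).$$
The last two terms together are at most $2(s-\sigma)v(v-\mu)\le2h^2M\varepsilon$.

In the other terms, substitute $\mu=u+\gamma$ and $v=u+\gamma+(v-\mu)$. This yields
$$I\le(hu^2-2uL)+2(r-\sigma)\gamma u-(1-h+2\sigma)\gamma^2+2\gamma\theta+2h^2M\varepsilon,$$
where
$$\theta=\big[(h-r)u-L\big]-\sigma(v-\mu).$$
The bracket lies in $[0,h\Delta]$, and $\sigma(v-\mu)\in[0,h\varepsilon]$. Since $\Delta,\varepsilon\le2hM$ and $h\le1/4$,
$$-(1-h+2\sigma)\gamma^2+2\gamma\theta\le\frac{\theta^2}{1-h}\le\tfrac43h^2(\Delta^2+\varepsilon^2)\le h^2M(\Delta+\varepsilon).$$
Consequently
$$I\le(hu^2-2uL)+2(r-\sigma)\gamma u+h^2M(\Delta+3\varepsilon). \tag{21}$$

We integrate the first two terms separately. Since $L'=-u$, and $u$ takes values in an interval of length $\Delta$,
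$$\int_0^h(hu^2-2uL)\,dr=h\int_0^hu^2\,dr-\Big(\int_0^hu\,dr\Big)^2\le\tfrac14h^2\Delta^2\le\tfrac12h^3M\Delta.$$

The factor $r-\sigma_r=(1-\kappa)(r-h/2)$ has integral zero, so we may subtract a constant from $\gamma u$. The function $\xi\mapsto(v-\xi)\xi$ is $2M$-Lipschitz on $[0,M]$. Hence
$$|\gamma_ru_r-(v-u_0)u_0|\le M\varepsilon_r+2M\Delta.$$
Using $|r-h/2|\le h/2$ and $\int_0^h|r-h/2|\,dr=h^2/4$, we get
$$\int_0^h2(r-\sigma_r)\gamma_ru_r\,dr\le(1-\kappa)h^2M(\Delta+\bar\varepsilon).$$

With (20) and (21), these estimates give
$$\mathcal E\le\big(5h^3+(1-\kappa)h^2\big)M(\Delta+\bar\varepsilon).$$
Since $4h\le1-\kappa$, inequality (14) follows. ∎

*Proof of Theorem 3.1.* Let $M=\varrho(x_0)$. By Lemmas 2.3 and 3.2, the residuals $\varrho(x_n)$ and $\varrho(S_{nh}x_0)$ are nonincreasing, so they never exceed $M$. Each $x_n$ is a continuous function of $r_0,\dots,r_{n-1}$. By Proposition 3.3,
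$$Z_n=e_n^2+3(1-\kappa)h^2M\big(\varrho(x_n)+\varrho(S_{nh}x_0)\big)$$
is a nonnegative supermartingale with initial value $Z_0$. Hence $\mathbb E\,e_n^2\le Z_0$, and the maximal inequality for nonnegative supermartingales gives the tail bound.

Integrating the tail bound gives $\mathbb E\sup_ne_n\le2\sqrt{Z_0}$. For $\kappa=1-4h$ we have $Z_0=24h^3M^2$, which proves (i). For $\kappa=0$ the sequence is deterministic, which proves (ii). ∎

With $N\ge8$ evaluations of $T$ and $h=1/\lfloor N/2\rfloor$, Theorem 3.1 approximates $S_1x_0$ with deterministic error $O(N^{-1})$ or expected error $O(N^{-3/2})$. These rates are optimal already on the real line. The proof adapts the classical bump argument [3, 10] to nonexpansive mappings.

**Theorem 3.4.** *Consider algorithms that approximate $S_10$ from at most $N$ adaptively chosen values of a nonexpansive mapping $T:\mathbb R\to\mathbb R$ with $T0=1$. Every deterministic algorithm has error at least $1/(512N)$ for some such $T$. Every randomized algorithm has expected error at least $1/(1300N^{3/2})$ for some such $T$.*

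*Proof.* Divide $[0,1/2]$ into $2N$ equal intervals. Let $\varphi_j$ be the tent function with slopes $\pm1$ supported on the $j$th interval. For $\xi\in\{0,1\}^{2N}$, the mapping $T_\xi=1+\sum_j\xi_j\varphi_j$ is nonexpansive and $T_\xi0=1$.

The solution of (1) starting at $0$ has speed at most $1$. It reaches $1/2$ at time $\log2-\Sigma$, where
$$\Sigma=\sum_j\xi_jc_j,\qquad c_j=\int_0^{1/2}\frac{\varphi_j(y)\,dy}{(1-y)(1-y+\varphi_j(y))}\ge\int\varphi_j=\frac1{64N^2}.$$
Thus $0\le\Sigma\le\log2-1/2$ and $S_10=1-e^{-1-\Sigma}$. On this range, the derivative of $S_10$ with respect to $\Sigma$ exceeds $1/4$. Each evaluation of $T_\xi$ reveals at most one bit of $\xi$.

Run a deterministic algorithm on $\xi=0$, and then change $N$ unrevealed bits to $1$. The output stays the same, while $S_10$ changes by at least $1/(256N)$. This proves the first bound.

For a randomized algorithm, take independent fair bits $\xi_j$. Condition on the random choices of the algorithm and on the revealed bits. At least $N$ bits remain independent and fair. Let $\Sigma'$ be a conditionally independent copy of $\Sigma$, and put $W=\Sigma-\Sigma'$. By the triangle inequality, the conditional expected error is at least $\mathbb E|W|/8$. We have
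$$\mathbb EW^2\ge\frac N2\,(64N^2)^{-2},\qquad\mathbb EW^4\le3(\mathbb EW^2)^2.$$
Hölder's inequality gives $\mathbb E|W|\ge(\mathbb EW^2/3)^{1/2}$. The average error is therefore at least $1/(512\sqrt6\,N^{3/2})$, and some $\xi$ has at least this expected error. ∎

The next remark shows that the position of the midpoint is forced by uniformity in time.

**Remark 3.5.** Let $Ux=x\oplus_\lambda T(x\oplus_sTx)$ with fixed $\lambda\in(0,1]$ and $s\in[0,1]$. Put $h=\lambda(1+s)$ and $\sigma=s/(1+s)$, and suppose that $\sigma\ne h/2$. This includes Euler's method. Then no bound $\sup_nd(U^nx,S_{nh}x)\le c\,\varrho(x)$ holds with $c$ independent of $T$.

To see this, let $T$ be multiplication by $e^{i\theta}$ on $\mathbb C$, and put $x=1$ and $\zeta=e^{i\theta}-1$. Then $S_tx=e^{t\zeta}$, and $U$ is multiplication by
$$1+h\zeta+h\sigma\zeta^2=\exp\big(h\zeta+h(\sigma-h/2)\zeta^2+O(\theta^3)\big).$$
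For $n=\lfloor1/(h\theta^2)\rfloor$ and $\theta\to0$, the error tends to $e^{-1/2}|e^{h/2-\sigma}-1|>0$, whereas $\varrho(x)\to0$.

## 4. Applications

We first compare strong convergence for different methods. Let $K\ge1$ and $0<\tau\le K$. Call $U:C\to C$ a *$K$-regular step of length $\tau$* for $T$ if, for each $x\in C$, there is a compactly supported positive measure $\nu$ of mass $\tau$ on $C$ with the following properties:

(R1) $d(x,Ux)\le K\tau\varrho(x)$, and $d(x,p),\,d(x,Tp)\le K\varrho(x)$ on the support of $\nu$;

(R2) for all $a\in C$,
$$d^2(Ux,a)-d^2(x,a)\le\int\big(d^2(Tp,a)-d^2(p,a)\big)\,d\nu(p)-\frac\tau K\varrho(x)^2.$$

**Example 4.1.** Write $v=\varrho(x)$ and $D(p)=d^2(Tp,a)-d^2(p,a)$.

(a) *The semigroup.* If $0<\tau\le b$, then $S_\tau$ is $e^{4b}$-regular of length $\tau$. Take for $\nu$ the image of Lebesgue measure on $[0,\tau]$ under $r\mapsto S_rx$. By (9), $u'\ge-2u$ almost everywhere, so $u_r\ge e^{-2r}v$. Now use (9) and (10).

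(b) *The Ishikawa step.* Let $p=x\oplus_sTx$ and $Ux=x\oplus_\lambda Tp$, where $0<\lambda\le b<1$ and $0\le s\le b$. The distance $m=d(x,Tp)$ lies in $[(1-s)v,(1+s)v]$. Two applications of (6) give
$$d^2(Ux,a)-d^2(x,a)\le\lambda D(p)+\lambda sD(x)-\lambda(1-\lambda)m^2.$$
Hence $U$ is $2(1-b)^{-3}$-regular of length $\lambda(1+s)$. This covers the Mann step ($s=0$) and every $U_r$ in (12).

(c) *The implicit midpoint step (3).* Here $0<\lambda\le1$, $p=x\oplus_{\lambda/2}Tp$ and $Ux=x\oplus_\lambda Tp$. The distance $m=d(x,Tp)$ satisfies $|m-v|\le\lambda m/2$, so $2v/3\le m\le2v$. Applying (6) to $p$ and then to $Ux$ gives
$$d^2(Ux,a)-d^2(x,a)\le\frac{\lambda}{1-\lambda/2}D(p)-\lambda(1-\lambda/2)m^2.$$
Hence $U$ is $9$-regular of length $\lambda/(1-\lambda/2)$.

**Lemma 4.2.** *If $U$ and $V$ are $K$-regular steps of the same length $\tau$, then for all $x,y\in C$,*
$$d^2(Ux,Vy)\le d^2(x,y)+9K^7\tau\min\{\varrho(x),\varrho(y)\}^2.$$

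*Proof.* Put $v=\varrho(x)$ and $u=\varrho(y)$. Let $\nu$ and $\nu'$ be the measures for $(U,x)$ and $(V,y)$, and let $p$ and $q$ lie in their respective supports. Expand $d^2(Tp,Tq)\le d^2(p,q)$ by (8):
$$
\begin{aligned}
&\big[d^2(Tp,y)-d^2(p,y)\big]+\big[d^2(Tq,x)-d^2(q,x)\big]\\
&\qquad\le2\langle\overrightarrow{x\,Tp},\overrightarrow{y\,Tq}\rangle-2\langle\overrightarrow{xp},\overrightarrow{yq}\rangle\le4K^2vu.
\end{aligned}
$$
Integrate against $\nu\otimes\nu'/\tau$. By (8) and (R1),
$$d^2(Ux,Vy)-d^2(x,y)\le\big[d^2(Ux,y)-d^2(x,y)\big]+\big[d^2(Vy,x)-d^2(y,x)\big]+2K^2\tau^2vu.$$
By (R2) and $\tau\le K$, the right side is at most $\tau\big(6K^3vu-(v^2+u^2)/K\big)$. Maximizing over $u$, or over $v$, gives the assertion. ∎

The estimate involves only the smaller residual. This allows either method to be compared with the other, using the restart argument familiar from almost-orbits [15].

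**Theorem 4.3.** *Suppose $F(T)\ne\emptyset$. Let $U_n$ be $K$-regular steps of lengths $\tau_n$, with $K$ fixed and $\sum\tau_n=\infty$. The following are equivalent:*

(i) *for every $x\in C$, the trajectory $S_tx$ converges strongly as $t\to\infty$;*

(ii) *for every $k\ge0$ and $x_k\in C$, the sequence $x_{n+1}=U_nx_n$, $n\ge k$, converges strongly.*

*All these limits are fixed points of $T$.*

*Proof.* Put $V_n=S_{\tau_n}$. After enlarging $K$, both families are $K$-regular. Let $\{x_n\}$ be an orbit of either family. Taking $a\in F(T)$ in (R2) gives $\sum\tau_n\varrho(x_n)^2<\infty$. Since $\sum\tau_n=\infty$, any strong limit of $\{x_n\}$ is a fixed point.

Suppose that all orbits of the other family converge, from every starting index. Let $\{y_n\}_{n\ge j}$ be the orbit of that family with $y_j=x_j$. Lemma 4.2 gives
$$\sup_{n\ge j}d^2(x_n,y_n)\le9K^7\sum_{i\ge j}\tau_i\varrho(x_i)^2=:\eta_j^2.$$
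Hence $\limsup_{m,n\to\infty}d(x_m,x_n)\le2\eta_j$. Since $\eta_j\to0$, the sequence $\{x_n\}$ converges.

It remains to note that convergence of all orbits of $\{V_n\}$ is equivalent to (i). Indeed, the limits are fixed points, and the distance from $S_tx$ to a fixed point is nonincreasing in $t$. ∎

Condition (i) involves no parameters. Thus all methods in Example 4.1(b) and (c), with $b$ fixed and $\sum\lambda_n=\infty$, satisfy (ii) for exactly the same mappings.

Genel and Lindenstrauss [8] found a nonexpansive self-mapping of a bounded closed convex subset of $\ell^2$ whose Mann iteration with $\lambda=1/2$ does not converge strongly. For that single mapping, every one of these methods fails to converge strongly from some starting index and point.

A viscosity term restores strong convergence and preserves the order $3/2$. Let $f:C\to C$ be a contraction with coefficient $\alpha\in[0,1)$, and put
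$$T_nx=\alpha_nf(x)\oplus(1-\alpha_n)Tx,\qquad\alpha_n\in(0,1).$$
Let $U^{(n)}_r$ and $S^{(n)}_t$ be the step and the semigroup of the nonexpansive mapping $T_n$. Define
$$x_{n+1}=U^{(n)}_{r_n}x_n,\qquad y_{n+1}=S^{(n)}_hy_n,\qquad y_0=x_0. \tag{22}$$
Thus $y_n$ is the value at time $nh$ of the viscosity flow whose coefficient equals $\alpha_n$ on $[nh,(n+1)h)$.

**Theorem 4.4.** *Let $h$ and $\kappa$ be as in Theorem 3.1. Suppose that $F(T)\ne\emptyset$ and*

(i) $\alpha_n\to0$;

(ii) $\sum\alpha_n=\infty$;

(iii) $\Lambda=\sum|\alpha_{n+1}-\alpha_n|<\infty$.

*Let $q$ be the unique point with $q=P_{F(T)}f(q)$, and put $R=\max\{d(x_0,q),\,d(f(q),q)/(1-\alpha)\}$. Then the estimates of Theorem 3.1 hold for $e_n=d(x_n,y_n)$, with $\varrho(x_0)$ replaced by $2R(1+\Lambda)$. Moreover, $y_n\to q$, and $x_n\to q$ for every realization of $\{r_n\}$.*

*Proof.* The set $C_R=\{x\in C:d(x,q)\le R\}$ is closed, convex and invariant under $T$ and $f$. Hence it contains both sequences and all intermediate points. On $C_R$,
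$$d(T_{n+1}x,T_nx)\le\omega_n:=2R|\alpha_{n+1}-\alpha_n|.$$

Let $\{\xi_n\}$ be either sequence in (22). Put $v_n=d(\xi_n,T_n\xi_n)$ and $\hat v_n=v_n+\sum_{k\ge n}\omega_k$. By Lemmas 2.3 and 3.2,
$$\hat v_n-\hat v_{n+1}\ge v_n-d(\xi_{n+1},T_n\xi_{n+1})\ge0,\qquad\hat v_0\le2R(1+\Lambda).$$
Repeat the proof of Theorem 3.1 with $M=2R(1+\Lambda)$ and with the two sequences $\hat v_n$ in place of the residuals. This proves the error estimates.

For convergence, (6) gives $d^2(T_np,q)-d^2(p,q)\le\alpha_n\Psi_n(p)$ on $C_R$, where
$$\Psi_n(p)=d^2(f(p),q)-d^2(p,q)-(1-\alpha_n)d^2(f(p),Tp)\le R^2.$$
By Example 4.1, each step is $K$-regular of length $h$ for $T_n$, with $K$ fixed. Thus
$$d^2(\xi_{n+1},q)\le d^2(\xi_n,q)+\alpha_n\int\Psi_n\,d\nu_n-\frac hKv_n^2. \tag{23}$$
Summation and (i) give $\sum_{k<n}v_k^2=o(n)$. The sequence $v_n$ converges because $\hat v_n$ is nonincreasing. Hence $v_n\to0$, and $d(\xi_n,T\xi_n)\le v_n+2R\alpha_n\to0$.

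By (R1), uniformly on the support of $\nu_n$,
$$
\begin{aligned}
\Psi_n(p)&=2\langle\overrightarrow{\xi_nf(\xi_n)},\overrightarrow{q\xi_n}\rangle+o(1)\\
&\le-2(1-\alpha)d^2(\xi_n,q)+2\langle\overrightarrow{qf(q)},\overrightarrow{q\xi_n}\rangle+o(1).
\end{aligned}\tag{24}
$$

We finish with the standard resolvent argument (compare [19, 16]). Let $c=f(q)$ and $z=R_\tau c$, where $R_\tau$ is the resolvent of $T$. From (6) and $d(Tz,\xi_n)\le d(z,\xi_n)+o(1)$,
$$\limsup_n\big(d^2(z,\xi_n)-d^2(c,\xi_n)\big)\le-\frac{\tau}{1+\tau}\,d^2(c,Tz).$$
As $\tau\to\infty$, Theorem 2.2 gives $z\to q$. Therefore $\limsup_n\langle\overrightarrow{qf(q)},\overrightarrow{q\xi_n}\rangle\le0$. Now (23), (24) and Lemma 2.4, with $t_n=2(1-\alpha)h\alpha_n$, give $\xi_n\to q$. ∎

Finally, consider the equilibrium problem of finding $x\in C$ such that $g(x,y)\ge0$ for all $y\in C$. Denote its solution set by $EP(g,C)$. Resolvents of monotone bifunctions $g$ in Hadamard spaces are studied in [11].

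**Corollary 4.5.** *Suppose that $g$ has a nonexpansive resolvent $J:C\to C$ with $F(J)=EP(g,C)\ne\emptyset$. Take $T=J$, $0<h\le1/4$ and $\kappa=1-4h$ in (22), and assume (i)–(iii) of Theorem 4.4. Then every realization of $\{x_n\}$ converges strongly to the equilibrium $q=P_{EP(g,C)}f(q)$, and*
$$\mathbb E\sup_nd(x_n,y_n)\le20R(1+\Lambda)h^{3/2}.$$

## 5. Conclusions

For nonexpansive mappings in arbitrary Hadamard spaces, the explicit midpoint method (5) approximates the semigroup with order one when the midpoint is fixed, and with order $3/2$ when it is random. Both orders are optimal in the worst case, and both estimates hold for all time in terms of the initial residual alone. When a fixed point exists, the regular methods of Section 4 with divergent total length converge strongly from all starting indices and points for the same mappings. We have not determined the best constants, nor whether the equivalence extends to Mann parameters tending to one.
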